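\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Degraded Relay Broadcast Channels with a Strongest Relay: No Capacity Formula with Bounded Auxiliary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends private messages to two receivers with the help of a dedicated relay. We study the finite-alphabet physically degraded case in which the relay has the best observation (Type I). We show that its capacity region has, in general, no single-letter or finite-letter formula with bounded auxiliary alphabets, even if the bound may depend on the channel. The proof uses channels on fixed alphabets, indexed by $t\in[2/5,1/2)$, for which the known outer bound has a line segment in its boundary. The point at position $\eta\in(0,1]$ on this segment is achievable if and only if $t$ has at most $\lfloor1/\eta\rfloor-1$ binary digits. This also disproves a conjecture of Behboodi and Piantanida. In addition, we give inner and outer bounds for all Type-I channels that are at least as tight as those of Wang, Wu and Ma, and are both strictly tighter on an example. They coincide when a deterministic function of the inputs can be read from the stronger receiver's output and alone governs the weaker receiver's output.
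\end{abstract}

\section{Introduction}
Cover and El Gamal \cite{CEG} proved that decode-forward achieves the capacity of the physically degraded relay channel. Superposition coding achieves the capacity region of the degraded broadcast channel \cite[Ch.~5]{NIT}. Both answers are single-letter formulas.

Relay broadcast channels (RBCs) combine the two models. The relay may be one of the receivers \cite{LV,LK} or a dedicated fourth node \cite{KGG}. Wang, Wu and Ma \cite{WWM} divide dedicated physically degraded RBCs (PDRBCs) into three types, according to the place of the relay in the degradation order, and give capacity theorems for two of them. The remaining case is Type I, where the relay is stronger than both receivers.

Bhaskaran \cite{Bha} solved the Gaussian Type-I channel. For discrete channels, Behboodi and Piantanida \cite{BP10,BP13} and Wang, Wu and Ma \cite[Theorem~1]{WWM} gave inner and outer bounds. The two bounds in \cite{WWM} differ only by one Markov condition. The outer one is the region conjectured to be the capacity region in \cite[Conjecture~1]{BP10}.

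This paper shows that no formula of this kind can close the gap. For an explicit family of Type-I channels, we determine exactly which points of a segment of the outer bound are achievable. The answer depends on the binary expansion of a channel parameter (Theorem~\ref{th:digits}). It follows that one fixed Type-I channel has a capacity region that no finite-letter formula with bounded auxiliary alphabets describes (Theorem~\ref{th:none}). We also tighten both bounds of \cite{WWM} (Theorem~\ref{th:bounds}) and give a class on which the new bounds meet (Theorem~\ref{th:class}).

Agarwal \cite{Aga} ruled out certain finite-letter formulas for channels with memory, and o-minimality was applied to a capacity problem in \cite{MIMO}. Characterizations with unbounded auxiliary alphabets, such as those in \cite{Li,SS}, are not excluded by our results. The mechanism behind Theorem~\ref{th:digits} has precedents in cryptography. Decoding events over an erasure channel cannot be anticorrelated \cite{Garg}, and secure non-interactive simulation between erasure sources is feasible only for a discrete set of parameters \cite{KMN}. Here a related rigidity must be derived from rate constraints alone, which leave a slack of $o(n)$ bits. For this we adapt Friedgut's junta argument \cite{Fri} and Harris's correlation inequality \cite{Har}.

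Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:out} contain the coding schemes and the converses. Section~\ref{sec:none} proves Theorem~\ref{th:none}.

Notation: Logarithms are to base 2. We write $h_2$ for binary entropy, $D(s\|t)$ for binary divergence, $a^-=\max\{-a,0\}$, and $X_{\set I}=(X_i)_{i\in\set I}$. Typicality is as in \cite{NIT}.

\section{System Model}\label{sec:model}
The transmitter's input is $X$ and the relay's input is $X_3$. The outputs are $Y_1,Y_2$ at the receivers and $Y_3$ at the relay. All alphabets are finite and the channel is memoryless. It is a \emph{Type-I PDRBC} if its law factors as
\[
p(y_3|x,x_3)\,p(y_1|x_3,y_3)\,p(y_2|y_1).
\]
In a code of length $n$, the word $X^n$ is a function of independent uniform messages $M_j\in[1:2^{nR_j}]$, $j=1,2$. The relay's symbol $X_{3,i}$ is a function of $Y_3^{i-1}$, and receiver $j$ estimates $M_j$ from $Y_j^n$. The capacity region $\set C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

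For a pmf $p(u,v,x,x_3)$, put
\begin{align*}
I_1&=I(U,V;Y_2), & I_2&=I(X,X_3;Y_1|U,V),\\
I_3&=I(X;Y_3|U,V,X_3), & I_4&=I(X;Y_3|V,X_3).
\end{align*}
Both bounds of \cite[Theorem~1]{WWM} have the form
\begin{equation}\label{eq:old}
R_2\le I_1,\qquad R_1+R_2\le\min\{I_1+I_2,\ I_1+I_3,\ I_4\}.
\end{equation}
Since $U$ may be replaced by $(U,V)$, the outer bound allows every pmf, and the inner bound allows those with $U-V-X_3$.

\subsection{The channels $\W_t$}
Fix $t\in[2/5,1/2)$, and put $\kappa=1/2-t$ and $\alpha=(1+t)/4$. Let $\nu_0$ be the uniform pmf on $\{0,1\}^2$, and let $\nu_1(1)=t$, $\nu_1(0)=1-t$. The inputs are
\[
X=(E,L,A_0,A_1),\qquad X_3=(K_0,K_1,F,S,P),
\]
where $K_0,K_1\in\{0,1\}^2$ and all other entries are bits. The \emph{mode} is $Q=\mathbf 1\{K_0\ne K_1\}$. The channel draws a fair bit $N$ and forms $T=E+L\in\{0,1,2\}$ and
\[
\Gamma=(J,J')=\begin{cases}(L,N),&E=0,\\(N,L),&E=1,\end{cases}
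\qquad
B=\begin{cases}A_0,&F=0,\\S,&F=1.\end{cases}
\]
The relay's output and three intermediate quantities are given by
\[
\begin{array}{c|cccc}
 &Y_3&G&\Lambda&\gamma\\\hline
Q=0&(E,\,L,\,A_L,\,EA_{1-L})&(J,A_J)&\Gamma&1\\
Q=1&(T,\,A_1,\,B)&(A_1,B)&F&\log(3\nu_1(F))
\end{array}
\]
Note that $\gamma\in(0,1]$. Using fresh randomness, let $P'$ equal $P$ with probability $\gamma$ and an erasure otherwise. Independently, let $Y_2$ equal $(0,K_0)$, $(1,K_1)$, $(2,G)$ or an erasure, with probabilities $\alpha$, $\alpha$, $\kappa$ and $t/2$. Finally,
\[
Y_1=(Q,\Lambda,P',Y_2).
\]
The variables $G,\Lambda,\gamma$ are functions of $(X_3,Y_3,N)$, so this channel $\W_t$ is a Type-I PDRBC. We will study the segment of rate pairs
\begin{equation}\label{eq:segment}
r_1(\eta)=2-\eta\log\tfrac43,\qquad r_2(\eta)=\tfrac32+\kappa\eta,\qquad0\le\eta\le1.
\end{equation}

\subsection{Finite formulas}
A subset of $\mathbb R^d$ is \emph{definable} if it is described by a first-order formula over $\mathbb R$ built from real constants, $+$, $\times$, $<$ and $\exp$. For given channel alphabets, a \emph{finite formula} is a rule $\W\mapsto\set R(\W)\subseteq\mathbb R^2$ such that $\{(\W,R_1,R_2):(R_1,R_2)\in\set R(\W)\}$ is definable.

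Entropy on a fixed alphabet is a definable function of the pmf. The notion therefore covers every region given by finitely many information inequalities, with finitely many auxiliaries on bounded alphabets and a fixed number of channel uses. Markov conditions, unions and intersections over pmfs or auxiliary channels, convex hulls and closures are all allowed.

\section{Capacity Results for Type-I PDRBC}\label{sec:results}
The first two theorems are the main results.

\begin{Theorem}\label{th:digits}
Let $t\in[2/5,1/2)$ and $\eta\in(0,1]$. Put $k=\lfloor1/\eta\rfloor-1$ and $t_k=2^{-k}\lfloor2^kt\rfloor$. Then
\[
(r_1(\eta),r_2(\eta))\in\set C(\W_t)\quad\Longleftrightarrow\quad 2^kt\text{ is an integer}.
\]
Moreover, the gap $\delta_t(\eta)=r_1(\eta)-\max\{R_1:(R_1,r_2(\eta))\in\set C(\W_t)\}$ satisfies
\begin{equation}\label{eq:gap}
0\le\delta_t(\eta)\le\eta D(t_k\|t)\le7\eta\,(t-t_k)^2.
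\end{equation}
\end{Theorem}
\begin{proof}
Section~\ref{sec:achW} gives the scheme, and Sections~\ref{sec:outW} and~\ref{sec:lemma} give the converse.
\end{proof}

For example, when $t=7/16$ the achievable part of the segment is exactly $\eta\le1/5$. When $t=2/5$, no point with $\eta>0$ is achievable.

\begin{Theorem}\label{th:none}
(i) No finite formula equals $\set C(\W_t)$ for all rational $t\in[2/5,1/2)$.

(ii) There is an explicit $t^*\in[2/5,1/2)$ for which $\set C(\W_{t^*})$ is not definable. Thus no finite formula gives this region, even if the number of letters and the auxiliary alphabets are chosen for this one channel.
\end{Theorem}
\begin{proof}
The proof is in Section~\ref{sec:none}.
\end{proof}

\begin{Theorem}\label{th:bounds}
For every Type-I PDRBC, $\set C$ contains the nonnegative pairs with
\begin{equation}\label{eq:inner}
R_2\le I_1,\qquad R_1+R_2\le\min\{I_1+I_2,\ I_1+I_3-I(U;X_3|V),\ I_4\}
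\end{equation}
for some $p(u,v,x,x_3)$. Conversely, every pair in $\set C$ satisfies
\begin{equation}\label{eq:outer}
R_2\le I_1,\qquad R_1\le\min\{I_2,\ I_3,\ I_4-I(U;Y_1|V)\},\qquad R_1+R_2\le I_4
\end{equation}
for some $p(u,v,x,x_3)$.
\end{Theorem}
\begin{proof}
The two parts are proved in Sections~\ref{sec:achI} and~\ref{sec:outI}.
\end{proof}

When $U-V-X_3$ holds, \eqref{eq:inner} reduces to \eqref{eq:old}. Also, \eqref{eq:outer} implies \eqref{eq:old}. Both bounds are thus at least as tight as those of \cite{WWM}.

\begin{Remark}
For $\W_t$, the whole segment \eqref{eq:segment} satisfies \eqref{eq:outer}. Take $V=Q$ with $\Pr[Q=1]=\eta$, and $U=(K_0,K_1,A_0,A_1)$. Let $K_0,A_0,A_1,P$ be uniform and $F\sim\nu_1$. Let $(E,L)$ be uniform in mode 0 and $T$ uniform in mode 1, with all these choices independent given $Q$. Let $K_1$ be $K_0$ in mode 0 and its complement in mode 1, and put $S=QFA_0$. Then $I_1=I(U;Y_1|V)=r_2$, $I_2=I_3=r_1$ and $I_4=r_1+r_2$. Hence Theorem~\ref{th:digits} disproves \cite[Conjecture~1]{BP10}. The common message there corresponds to $M_2$, which receiver 1 can always decode.
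\end{Remark}

\begin{Theorem}\label{th:class}
Suppose that in a Type-I PDRBC some function $Y_0$ of $Y_1$ is also a deterministic function of $(X,X_3)$, and that $p(y_2|y_1)$ depends on $y_1$ only through $y_0$. Then the bounds of Theorem~\ref{th:bounds} coincide, and $\set C$ is the set of nonnegative pairs with
\begin{subequations}\label{eq:class}
\begin{align}
R_2&\le I(U,V;Y_2),\\
R_1&\le\min\{I(X,X_3;Y_1|V),\ I(X;Y_3|V,X_3)\}-I(U;Y_0|V),\\
R_1+R_2&\le I(X;Y_3|V,X_3)
\end{align}
\end{subequations}
for some $p(v,x,x_3)p(u|v,y_0)$.
\end{Theorem}
\begin{proof}
The proof is at the end of Section~\ref{sec:outI}.
\end{proof}

\begin{Remark}
Both improvements in Theorem~\ref{th:bounds} are strict on a small channel of this class. Let $X=(A_0,A_1)$ and $X_3=(F,S)$ be pairs of bits, and define $B$ as in $\W_t$. Let $Y_3=(A_1,B)$ and $Y_1=(B,F)$, and let $Y_2$ be $B$ erased with probability $1/2$. Set $R_2=1/2$. In each bound this forces $B$ to be a function of $(U,V)$.

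In the old inner bound, which is convex and closed, $B$ is then independent of $(F,S)$ given $V$. So $F=0$ whenever $V$ does not determine $B$. If this event has probability $s$, then $R_1\le\min\{1-s,\,1/2+s\}\le3/4$.

Now take $A_0,A_1,F$ independent with $A_0,A_1$ fair, and put $U=A_0$ and $S=FA_0$. If $\Pr[F=1]=1/3$ and $V$ is $A_0$ erased with probability $1/2$, then \eqref{eq:inner} gives $R_1=5/6$. If $F$ is fair and $V$ is constant, the old outer bound gives $R_1=1$.

In \eqref{eq:outer}, $R_1=1\le I_2$ would make $F$ fair and independent of $(U,V)$, so that $I_4\le1+H(B|V)/2$. The sum-rate constraint would give $H(B|V)=1$, and then $I_4-I(U;Y_1|V)\le1/2$. So \eqref{eq:outer} excludes $R_1=1$.
\end{Remark}

\section{Coding Schemes for Type-I PDRBC}\label{sec:ach}
\subsection{Inner bound of Theorem~\ref{th:bounds}}\label{sec:achI}
We modify the block-Markov scheme of \cite{WWM} by letting the transmitter select the relay's codeword. This device comes from distributed decode-forward \cite{LKK}. In \cite{BP10,BP13}, the cloud center is instead binned against the relay's codeword.

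Put $I'=\min\{I_2,\ I_3-I(U;X_3|V)\}$. If $\min\{I_1,I',I_4\}\le0$, ordinary decode-forward \cite{CEG} already achieves \eqref{eq:inner}. Otherwise, since part of $M_1$ may be moved into $M_2$, it suffices to achieve
\begin{equation}\label{eq:target}
R_2<I_1,\qquad R_1<I',\qquad R_1+R_2<I_4.
\end{equation}
We use blocks $b\in[1:\mathsf B]$ and messages $m_{j,b}$, with $m_{j,0}=m_{j,1}=m_{j,\mathsf B}=1$. Fix $\hat R>I(U;X_3|V)$. We omit terms that vanish with the typicality parameter.

\subsubsection{Codebook}
Independently for each block, generate
\begin{align*}
v^n(m_2')&\sim\textstyle\prod p(v), & u^n(m_2|m_2')&\sim\textstyle\prod p(u|v),\\
x_3^n(m_1',l'|m_2')&\sim\textstyle\prod p(x_3|v), & x^n(m_1,l\,|\,m_2,m_2',m_1',l')&\sim\textstyle\prod p(x|u,v,x_3),
\end{align*}
where $m_j,m_j'\in[1:2^{nR_j}]$ and $l,l'\in[1:2^{n\hat R}]$.

\subsubsection{Transmitter's encoding}
Let $l_b$ be the first index for which $v^n(m_{2,b-1})$, $u^n(m_{2,b}|m_{2,b-1})$ and $x_3^n(m_{1,b-1},l_b|m_{2,b-1})$ are jointly typical, or 1 if there is none. By the covering lemma, such an index exists with high probability. Put $l_{\mathsf B+1}=1$. In block $b$ the transmitter sends
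\[
x^n(m_{1,b},l_{b+1}\,|\,m_{2,b},m_{2,b-1},m_{1,b-1},l_b).
\]
The index $l_{b+1}$ is independent of the codebook of block $b$. The index $l_b$ does not depend on codewords that belong to other messages.

\subsubsection{Relay's encoding}
Before block $b$ the relay knows $(m_{1,b-1},m_{2,b-1},l_b)$, and it sends the corresponding $x_3^n$. It then decodes $(m_{2,b},m_{1,b},l_{b+1})$ by joint typicality. Treating correct and wrong values of $m_{2,b}$ separately gives the conditions
\[
R_1+\hat R<I_3,\qquad R_1+R_2+\hat R<I(U;X_3,Y_3|V)+I_3=I(U;X_3|V)+I_4.
\]

\subsubsection{Decoding}
Receiver 2 decodes backward. Knowing $m_{2,b}$, it finds $m_{2,b-1}$ from block $b$ if $R_2<I_1$. Receiver 1 first does the same on a simulated $Y_2^n$, and then makes a second backward pass. Knowing $m_{1,b}$, it computes $l_{b+1}$ and looks for the $m_{1,b-1}$ whose codewords are typical with $y_1^n$ for some $l'$. This succeeds if
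\[
R_1+\hat R<I(X_3;U,Y_1|V)+I(X;Y_1|U,V,X_3)=I(U;X_3|V)+I_2.
\]
Letting $\hat R\downarrow I(U;X_3|V)$ and $\mathsf B\to\infty$ gives \eqref{eq:target}.

\subsection{Inner bound for $\W_t$}\label{sec:achW}
Regard $n$ uses of $\W_t$ as one use of a larger channel. Its relay input $\mathbf X_3$ is a strategy, that is, a list of maps $y_3^{i-1}\mapsto x_{3,i}$. This is again a Type-I PDRBC, and its codes are codes for $\W_t$. We apply \eqref{eq:inner} to it.

\subsubsection{Sharing one bit}
We use the secret-sharing construction of Benaloh and Leichter \cite{BL}. Write $t_k=0.d_1\ldots d_k$ in binary. For $e\in\{0,1\}^k$, set $\phi_{k+1}=0$ and
\[
\phi_r=e_r\vee\phi_{r+1}\ \text{ if }d_r=1,\qquad \phi_r=e_r\wedge\phi_{r+1}\ \text{ if }d_r=0.
\]
For uniform $e$ we have $\E\phi_r=(d_r+\E\phi_{r+1})/2$, so $\E\phi_1=t_k$.

Given a secret bit $s_1$, define shares $\sigma_1,\ldots,\sigma_k$ as follows. If $d_r=1$, put $\sigma_r=s_{r+1}=s_r$. If $d_r=0$, let $\sigma_r$ be a fresh fair bit and put $s_{r+1}=s_r\oplus\sigma_r$. By downward induction on $r$, the shares $(\sigma_i:i\ge r,\ e_i=1)$ determine $s_r$ when $\phi_r(e)=1$, and their law does not depend on $s_r$ when $\phi_r(e)=0$.

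\subsubsection{Transmitter's input}
Let $m=\lfloor\eta n\rfloor$, so that $km\le n-m$. The first $n-m$ uses will be in mode 0 and the last $m$ in mode 1. Choose $U=(A_0^n,A_1^n)$ uniformly. Independently at each use, choose $(E_i,L_i)$ uniformly in mode 0, and so that $T_i$ is uniform in mode 1.

Give each mode-1 time $j$ its own group of $k$ mode-0 times. Share the secret $A_{0,j}$ among this group, and mask the share $\sigma_i$ of time $i$ as
\[
\Theta_i=\sigma_i\oplus A_{0,i}\oplus A_{1,i}.
\]
Let $\boldsymbol\Theta$ collect the masked shares, and put $\mathbf Y=Y_3^{n-m}$. The output $Y_{3,i}$ reveals $A_{0,i}\oplus A_{1,i}$ if $E_i=1$, and leaves it uniform if $E_i=0$. Let $F_j$ be $\phi_1$ applied to the bits $E_i$ of the group of $j$. Given $(\mathbf Y,\boldsymbol\Theta)$, the secrets with $F_j=1$ are determined, and the others are independent and fair.

By the Slepian--Wolf theorem \cite[Ch.~10]{NIT}, there is a function $V_0$ of $\boldsymbol\Theta$, with $H(V_0)\le H(\boldsymbol\Theta|\mathbf Y)+o(n)$, such that $(V_0,\mathbf Y)$ determines $\boldsymbol\Theta$ with vanishing error probability. Fano's inequality gives $H(V_0|\mathbf Y)\ge H(\boldsymbol\Theta|\mathbf Y)-o(n)$. Hence
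\begin{equation}\label{eq:hash}
I(V_0;\mathbf Y)=o(n).
\end{equation}

\subsubsection{Relay's strategy}
Choose $K_0^n$ and $P^n$ uniformly and independently of everything else, and put $V=(V_0,K_0^n)$. The relay sets $K_{1,i}$ to $K_{0,i}$ in the first $n-m$ uses and to its complement afterwards. After the first $n-m$ uses it estimates $\boldsymbol\Theta$. At a mode-1 time $j$ it sends $F_j$ and, if $F_j=1$, sets $S_j$ to its estimate of $A_{0,j}$. Unused inputs are 0.

This strategy is a function of $(V,P^n)$, so $I(U;\mathbf X_3|V)=0$. With probability tending to one, $B_j=A_{0,j}$ at all mode-1 times. We may compute entropies as if this always held, at a cost of $o(n)$.

\subsubsection{Rates}
Given which entry of $Y_2$ the channel selects at each time, the selected symbols are independent and uniform. Given also $(U,V)$, only the selected bits $J_i$ remain random. Next, the $\Gamma_i$ at mode-0 times are uniform and independent of $(E^n,U,V)$. Hence $\Lambda^n$ contributes $n-m+mh_2(t_k)$ to $I_2$, and the symbols $P_i'$ contribute a further $\sum_i\E\gamma_i$. Finally, $Y_3^n$ is a function of the inputs, and $H(\mathbf Y)=\frac72(n-m)$. With \eqref{eq:hash}, these facts give
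\begin{align*}
I_1&=n(4\alpha+2\kappa)-\kappa(n-m)+o(n)=nr_2(\eta)+o(n),\\
I_2&\ge2(n-m)+m\big(\log3-D(t_k\|t)\big)=n\big(r_1(\eta)-\eta D(t_k\|t)\big)+o(n),\\
I_3&\ge2(n-m)+m\log3=nr_1(\eta)+o(n),\\
I_4&\ge\tfrac72(n-m)+m(\log3+2-t_k)-o(n)\ge n\big(r_1(\eta)+r_2(\eta)\big)-o(n).
\end{align*}
Thus $(r_1(\eta)-\eta D(t_k\|t),\,r_2(\eta))\in\set C(\W_t)$. Since $D(t_k\|t)\le(t-t_k)^2/(t(1-t)\ln2)$, the upper bounds in \eqref{eq:gap} follow. So does the ``if'' part of Theorem~\ref{th:digits}.

\section{Outer Bounds for Type-I PDRBC}\label{sec:out}
\subsection{Outer bound of Theorem~\ref{th:bounds}, and proof of Theorem~\ref{th:class}}\label{sec:outI}
Following \cite{WWM}, take $U_i=M_2$ and $V_i=(Y_1^{i-1},Y_2^{i-1})$. We use Fano's inequality, degradedness, and the fact that $Y_3^{i-1}$ determines $X_{3,i}$. Up to $o(n)$,
\begin{align*}
nR_2&\le I(M_2;Y_2^n)\le\textstyle\sum_iI(U_i,V_i;Y_{2,i}),\\
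nR_1&\le I(M_1;Y_1^n,Y_2^n|M_2)\le\textstyle\sum_iI(X_i,X_{3,i};Y_{1,i}|U_i,V_i),\\
nR_1&\le I(M_1;Y_1^n,Y_2^n,Y_3^n|M_2)\le\textstyle\sum_iI(X_i;Y_{3,i}|U_i,V_i,X_{3,i}),\\
n(R_1+R_2)&\le I(M_1,M_2;Y_1^n,Y_2^n,Y_3^n)\le\textstyle\sum_iI(X_i;Y_{3,i}|V_i,X_{3,i}).
\end{align*}
The new constraint follows from the last line and
\[
\textstyle\sum_iI(U_i;Y_{1,i}|V_i)\le I(M_2;Y_1^n,Y_2^n)\le nR_2.
\]
Absorb a uniform time index into $V$. The support lemma \cite[App.~C]{NIT} bounds the auxiliary alphabets, so we may pass to the limit and obtain \eqref{eq:outer}.

Now assume the hypothesis of Theorem~\ref{th:class}. We have $I_2=I(X,X_3;Y_1|V)-I(U;Y_1|V)$ and $I(U;Y_1|V)\ge I(U;Y_0|V)$, so \eqref{eq:outer} implies \eqref{eq:class}. The terms of \eqref{eq:class} depend only on $p(v,x,x_3)$ and $p(u,v,y_0)$, so we may replace the pmf by $p(v,x,x_3)p(u|v,y_0)$. For this pmf, data processing gives
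\[
I(U;Y_0|V)=I(U;Y_1|V)=I(U;X_3,Y_3|V).
\]
Since $I_3-I(U;X_3|V)=I_4-I(U;X_3,Y_3|V)$, \eqref{eq:class} then implies \eqref{eq:inner}. This proves Theorem~\ref{th:class}.

\subsection{Outer bound for $\W_t$}\label{sec:outW}
The idea is as follows. On the segment \eqref{eq:segment}, at each mode-1 use the relay must either know $B$ in advance or know nothing about it. The events that it knows $B$ must be nearly independent, each of probability $t$. They are nearly increasing functions of the fair bits $E_i$ of the mode-0 uses. Independent increasing functions depend on disjoint sets of bits, so some of these events depend on at most $k$ bits. The next lemma makes the last steps precise.

\begin{Lemma}\label{lem}
Fix $t\in(0,1)$, $\eta\in(0,1]$ and $k=\lfloor1/\eta\rfloor-1$. For infinitely many $n$, let $\omega$ be a finite random variable. Let $q_i\in\{0,1\}$, $\beta_i\in\{0,\pm1\}$, $\zeta_i\in\{0,1\}$ and $o_i$, for $i\in[1:n]$, be functions of $\omega$ with
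\[
|\beta_i|=q_i,\qquad q_i\zeta_i=0,\qquad \tfrac1n\textstyle\sum_i\E q_i\to\eta.
\]
For $x\in\{0,1\}^n$, let $\set F_j^x$ be the $\sigma$-field generated by $q_j$ and $(q_i,\beta_i,o_i,x_i\zeta_i)_{i<j}$, and put
\[
\pi_j(x)=\E[\beta_j|\set F_j^x],\qquad f_j(x)=\beta_j\pi_j(x).
\]
Let $\hat E^n$ be uniform on $\{0,1\}^n$ and let $\hat F^n$ be i.i.d.\ Bernoulli$(t)$. Each is independent of $\omega$, but they may depend on each other. If
\begin{equation}\label{eq:hyp}
\textstyle\sum_j\E|f_j(\hat E^n)-q_j\hat F_j|=o(n),
\end{equation}
then $2^kt$ is an integer.
\end{Lemma}

We first derive the hypotheses of the lemma from a sequence of codes.

\subsubsection{A single-letter inequality}
Consider one use of $\W_t$, with $(U,X,X_3)$ independent of the channel's randomness. Put $\bar\eta=\Pr[Q=1]$ and
\begin{gather*}
\Delta_K=H(K_0|U)+H(K_1|U),\qquad \Delta_G=H(G\,|\,U,Q,(1-Q)J),\\
\Delta_\Lambda=\E[-\log\nu_Q(\Lambda)]-H(\Lambda|U,Q).
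\end{gather*}
All three are nonnegative, the last being a conditional divergence. Let $\Delta$ be their sum. We have $H(Q|U)\le\Delta_K$ and
\[
H(G|U)\ge\Delta_G+(1-\bar\eta)H(J|U,Q=0)\ge\Delta_G+1-\bar\eta-\Delta_\Lambda.
\]
Since $4\alpha+\kappa=3/2$, it follows that
\begin{equation}\label{eq:s2}
I(U;Y_2)\le\alpha(4-\Delta_K)+\kappa\big(2-H(G|U)\big)\le r_2(\bar\eta)-\alpha\Delta_K-\kappa\Delta_G+\kappa\Delta_\Lambda.
\end{equation}
Expand $I(X,X_3;Y_1|U)$ by the chain rule in the order $Q,\Lambda,P',Y_2$. The four terms are at most $\Delta_K$, $H(\Lambda|U,Q)-(1-\bar\eta)$, $\E\gamma$ and $\alpha\Delta_K+\kappa\Delta_G$. The quantity $\gamma-\log\nu_Q(\Lambda)$ equals 3 in mode 0 and $\log3$ in mode 1. Therefore
\begin{equation}\label{eq:s1}
I(X,X_3;Y_1|U)\le r_1(\bar\eta)+(1+\alpha)\Delta_K+\kappa\Delta_G-\Delta_\Lambda.
\end{equation}
Let $\lambda=\kappa^{-1}\log\frac43$. Then $\lambda>4$, $(\lambda-1)\alpha>1$ and $\lambda\kappa<1$. Also $r_1+\lambda r_2=2+\frac32\lambda$ on the whole segment. So for a constant $c>0$ that depends only on $t$,
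\begin{equation}\label{eq:support}
I(X,X_3;Y_1|U)+\lambda I(U;Y_2)\le2+\tfrac32\lambda-c\Delta.
\end{equation}

\subsubsection{Codes on the segment}
Since $Y_3$ is a function of the inputs, $(X^n,X_3^n,Y_3^n)$ is a function of the messages. We may therefore apply the chain rule in any order $i_1,\ldots,i_n$ of the times. With $U_s=(M_2,Y_{1,i_1},\ldots,Y_{1,i_{s-1}})$, Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_2\le\sum_sI(U_s;Y_{2,i_s})+o(n),\qquad nR_1\le\sum_sI(X_{i_s},X_{3,i_s};Y_{1,i_s}|U_s)+o(n).
\end{equation}
By \eqref{eq:support}, $R_1+\lambda R_2\le2+\frac32\lambda$ on $\set C(\W_t)$. This proves $\delta_t(\eta)\ge0$.

Now suppose that $(r_1(\eta),r_2(\eta))\in\set C(\W_t)$. Take codes with $n\to\infty$, vanishing error probability, and rates tending to this pair. Write $\Delta(U,i)$ for the value of $\Delta$ at time $i$ with auxiliary $U$. There are positive numbers $\varepsilon_n\to0$ such that, for every order,
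\begin{equation}\label{eq:slack}
\textstyle\sum_s\Delta(U_s,i_s)\le n\varepsilon_n.
\end{equation}
The functions $r_2$ and $r_1$ are affine, with $r_2$ strictly increasing and $r_1$ strictly decreasing. Substituting \eqref{eq:s2}, \eqref{eq:s1} and \eqref{eq:slack} into \eqref{eq:fano} thus gives $\frac1n\sum_i\E Q_i\to\eta$. Moreover, $(Q_i,\Lambda_i)$ is part of $Y_{1,i}$, so the chain rule and \eqref{eq:slack} give
\begin{equation}\label{eq:Lambda}
H(Q^n,\Lambda^n|M_2)\ge\textstyle\sum_i\E[-\log\nu_{Q_i}(\Lambda_i)]-o(n).
\end{equation}

\subsubsection{Fixing the cloud symbols}
Call two random sequences of length $O(n)$ over a fixed finite alphabet \emph{close} if they differ in $o(n)$ positions on average. The list of those positions, together with both values at each, then has entropy $o(n)$.

We condition on a small set of times, in the manner of pinning arguments \cite{Mon}. Average \eqref{eq:slack} over all orders and keep only the terms with $s\le\lceil n\sqrt{\varepsilon_n}\rceil$. This yields a fixed set $\set P$ with $|\set P|=o(n)$ and
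\[
\textstyle\sum_{i\notin\set P}\Delta\big((M_2,Y_{1,\set P}),i\big)\le n\sqrt{\varepsilon_n}.
\]
Put $C=(M_2,X_{\set P},X_{3,\set P})$. This is a function of the messages, and $H(C|M_2)=o(n)$. For $i\notin\set P$, data processing shows that replacing $(M_2,Y_{1,\set P})$ by $C$ does not increase $\Delta_K$ or $\Delta_G$.

The error probability of a maximum a posteriori estimate is at most the conditional entropy. Hence there are bits $q_i,a_{0,i},a_{1,i},a_i',b_i$, all functions of $C$, such that on average only $o(n)$ times $i$ violate
\begin{equation}\label{eq:cloud}
Q_i=q_i,\qquad A_{J_i,i}=a_{J_i,i}\ \text{ if }Q_i=0,\qquad (A_{1,i},B_i)=(a_i',b_i)\ \text{ if }Q_i=1.
\end{equation}
When $Q_i=0$ and $E_i=1$, the index $J_i=N_i$ is fair given the messages. So at all but $o(n)$ such times, on average, both $A_{0,i}=a_{0,i}$ and $A_{1,i}=a_{1,i}$.

\subsubsection{Coupling to independent bits}
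Let $\set I_0=\{i:q_i=0\}$, $\set I_1=\{i:q_i=1\}$ and $\omega=(C,\Gamma_{\set I_0})$. Note that $\E|\set I_1|=\eta n+o(n)$.

The messages reach $Y_1^n$ only through $Y_3^n$, so $H(Y_3^n|C)\ge nr_1(\eta)-o(n)$. By the previous step, $Y_3^n$ is close to a function of $(C,(E,L)_{\set I_0},T_{\set I_1})$. Hence
\[
H\big((E,L)_{\set I_0},T_{\set I_1}\,\big|\,C\big)\ge2\,\E|\set I_0|+\E|\set I_1|\log3-o(n).
\]
Adjoining $N_{\set I_0}$ adds $\E|\set I_0|$ bits of entropy. Since $(E_i,L_i,N_i)$ is equivalent to $(E_i,\Gamma_i)$, and $H(\Gamma_{\set I_0}|C)\le2\,\E|\set I_0|$, we obtain
\begin{equation}\label{eq:E}
H(E_{\set I_0},T_{\set I_1}|\omega)\ge\E|\set I_0|+\E|\set I_1|\log3-o(n).
\end{equation}
Similarly, $(Q^n,\Lambda^n)$ is close to a function of $(C,\Gamma_{\set I_0},F_{\set I_1})$, so \eqref{eq:Lambda} gives
\begin{equation}\label{eq:F}
H(F_{\set I_1}|\omega)\ge\E\textstyle\sum_{i\in\set I_1}[-\log\nu_1(F_i)]-o(n).
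\end{equation}

Each of \eqref{eq:E} and \eqref{eq:F} says that a conditional law given $\omega$ has average divergence $o(n)$ from a product law. By Marton's inequality \cite{Mar}, a law at divergence $d$ from a product law on at most $n$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{nd}$. Apply this for each $\omega$, and fill the unused coordinates independently. We get a uniform pair $(\hat E^n,\hat T^n)$ independent of $\omega$, and an i.i.d.\ Bernoulli$(t)$ sequence $\hat F^n$ independent of $\omega$, such that
\begin{equation}\label{eq:couple}
(E_{\set I_0},T_{\set I_1},F_{\set I_1})\ \text{ is close to }\ (\hat E_{\set I_0},\hat T_{\set I_1},\hat F_{\set I_1}).
\end{equation}

\subsubsection{What the relay knows}
Put $\beta_j^*=Q_j(-1)^{B_j}$ and $\rho_j=\E[\beta_j^*|Y_3^{j-1}]$. The past $Y_3^{j-1}$ determines $(Q_j,F_j,S_j)$. In mode 0, the weights $2^{-3-E}$ form a pmf on the values of $Y_3$. Also $h_2((1+\rho)/2)\le1-\rho^2/2$. Therefore
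\[
H(Y_{3,j}|Y_3^{j-1})\le\E\Big[(1-Q_j)(3+E_j)+Q_j\big(\log3+1+(1-F_j)(1-\rho_j^2/2)\big)\Big].
\]
Summing over $j$ and using \eqref{eq:cloud} and \eqref{eq:couple},
\[
H(Y_3^n)\le n\big(r_1(\eta)+r_2(\eta)\big)-\tfrac12\textstyle\sum_j\E[Q_j(1-F_j)\rho_j^2]+o(n).
\]
By Fano's inequality, $H(Y_3^n)\ge n(r_1(\eta)+r_2(\eta))-o(n)$, so the last sum is $o(n)$. If $Q_jF_j=1$ then $\rho_j=\beta_j^*$, and if $Q_j=0$ then $\beta_j^*=0$. Hence
\begin{equation}\label{eq:real}
\textstyle\sum_j\E|\beta_j^*\rho_j-Q_jF_j|=o(n).
\end{equation}

\subsubsection{Reduction to Lemma~\ref{lem}}
Put $\beta_i=q_i(-1)^{b_i}$. For $i\in\set I_0$, let $o_i=(\Gamma_i,a_{J_i,i})$ and $\zeta_i=a_{1-J_i,i}$. For $i\in\set I_1$, let $o_i=a_i'$ and $\zeta_i=0$. These are functions of $\omega$. Define $Z=(Q_1,O_1,\ldots,Q_n,O_n)$ and $\hat Z=(q_1,\hat O_1,\ldots,q_n,\hat O_n)$ by
\[
O_i=\begin{cases}(\Gamma_i,A_{J_i,i},E_i,E_iA_{1-J_i,i}),&Q_i=0,\\(T_i,A_{1,i},B_i),&Q_i=1,\end{cases}
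\qquad
\hat O_i=\begin{cases}(o_i,\hat E_i,\hat E_i\zeta_i),&q_i=0,\\(\hat T_i,a_i',b_i),&q_i=1.\end{cases}
\]
The prefix $Z^{2j-1}$ amounts to $Y_3^{j-1}$ together with some of the bits $N_i$, which are independent of the messages. So $\E[\beta_j^*|Z^{2j-1}]=\rho_j$. Since $(\hat E^n,\hat T^n)$ is independent of $\omega$, we also have $\E[\beta_j|\hat Z^{2j-1}]=\pi_j(\hat E^n)$.

By Steps 3 and 4, $Z$ and $\hat Z$ are close. Let $\Xi$ be the list of their differences. The chain rule gives $\sum_jI(\Xi;O_j|Z^{2j-1})\le H(\Xi)=o(n)$. Since $\beta_j^*$ is a function of $Z^{2j}$, Pinsker's inequality gives
\[
\textstyle\sum_j\E\big|\E[\beta_j^*|Z^{2j-1},\Xi]-\rho_j\big|=o(n).
\]
The same holds for $\hat Z$, $\beta_j$ and $\pi_j(\hat E^n)$. The pairs $(Z^{2j-1},\Xi)$ and $(\hat Z^{2j-1},\Xi)$ determine each other, and $\sum_j\E|\beta_j^*-\beta_j|=o(n)$. Thus $\sum_j\E|\rho_j-\pi_j(\hat E^n)|=o(n)$.

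Together with \eqref{eq:couple} and \eqref{eq:real}, this gives \eqref{eq:hyp}. By Lemma~\ref{lem}, $2^kt$ is an integer. This is the ``only if'' part of Theorem~\ref{th:digits}.

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lemma}
For fixed $\omega$, regard $f_j$ as a function on $\{0,1\}^n$ with the uniform measure $\mu$. Norms and Fourier coefficients refer to $\mu$. Put $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$, where $x^{i\to a}$ is $x$ with coordinate $i$ set to $a$. For quantities $v_j$ that depend on $\omega$, write $\av{v_j}=\frac1n\sum_j\E v_j$.

We use Bonami's inequality \cite[Ch.~9]{OD}. If $x,x'$ are uniform and the pairs $(x_i,x_i')$ are independent with correlation $\rho\in[0,1]$, then
\begin{equation}\label{eq:bonami}
\E[u(x)u(x')]=\textstyle\sum_{\set S}\rho^{|\set S|}\hat u(\set S)^2\le\|u\|_{1+\rho}^2.
\end{equation}

Let $g_j=\min\{1,\max\{0,3f_j-1\}\}$. Call $x$ \emph{bad} for $j$ if $f_j(x)$ is farther than $1/8$ from $\{0,1\}$, and let $\epsilon_j$ be the measure of the bad set. Outside this set, $g_j\in\{0,1\}$. Put $d_j=\E\big[|g_j(\hat E^n)-q_j\hat F_j|\,\big|\,\omega\big]$. By \eqref{eq:hyp}, $\av{\epsilon_j}\to0$ and $\av{d_j}\to0$.

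\subsubsection{Bounded influence}
Let $x\le y$ coordinatewise, and put $\set D=\{i:x_i<y_i\}$. Then $\set F_j^x\subseteq\set F_j^y\subseteq\set F_j^x\vee\sigma(\zeta_{\set D})$. The fields $\set F_j^x$ increase with $j$, and $\beta_j$ is measurable with respect to the later ones. Pinsker's inequality and the chain rule give
\begin{equation}\label{eq:lip}
\sum_j\E\big(f_j(y)-f_j(x)\big)^2\le2\sum_jI(\beta_j;\zeta_{\set D}|\set F_j^x)\le2|\set D|.
\end{equation}
In particular, $\av{\sum_i\|\partial_ig_j\|_2^2}\le18$. Since $(k+1)\eta>1-\eta$, we can fix $\ell>0$ with
\begin{equation}\label{eq:ell}
(k+1)(\eta-18/\ell)>1-\eta.
\end{equation}

\subsubsection{Few coordinates matter}
For $\tau>0$, let $\set J_j(\tau)=\{i:\|\partial_ig_j\|_2^2\ge\tau\}$. If $q_i(\omega)=1$, the atom of $\set F_j^x$ that contains $\omega$ does not depend on $x_i$. So $\set J_j(\tau)\subseteq\{i:q_i=0\}$.

Suppose that $\sum_i\|\partial_ig_j\|_2^2\le\ell$ and $\epsilon_j\le\tau$. On an edge of the cube with no bad endpoint, $|\partial_ig_j|\in\{0,1\}$. For $i\notin\set J_j(\tau)$, the support of $\partial_ig_j$ thus has measure at most $3\tau$. By \eqref{eq:bonami} with $\rho=1/3$ and H\"older's inequality,
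\[
\textstyle\sum_{\set S\ni i}3^{1-|\set S|}\hat g_j(\set S)^2\le\|\partial_ig_j\|_{4/3}^2\le\sqrt{3\tau}\,\|\partial_ig_j\|_2^2.
\]
Sets of size greater than $s$ carry Fourier weight at most $\ell/s$. Therefore
\begin{equation}\label{eq:junta}
\sum_{\set S\not\subseteq\set J_j(\tau)}\hat g_j(\set S)^2\le w(\tau):=\ell\inf_{s\in\mathbb N}\big(1/s+3^s\sqrt{3\tau}\big),
\end{equation}
and $w(\tau)\to0$ as $\tau\to0$.

\subsubsection{Approximate monotonicity}
Let $\psi_j=\max_i\E_\mu(\partial_ig_j)^-$. We show that $\av{\psi_j}\to0$.

Fix $\xi\in(0,1)$, and let $z$ have independent Bernoulli$(1-\xi)$ coordinates. With $x\sim\mu$, define
\begin{align*}
\tilde f_j(x)&=\E_zf_j(x\wedge z), & \epsilon_j'&=\mu\big(|\tilde f_j-f_j|>1/8\big),\\
v_{ij}&=\E_{x,z}\big[(\partial_if_j)(x\wedge z)^2\big], & \set A_{ij}&=\{x:|\partial_i\tilde f_j(x)|\ge1/2\}.
\end{align*}
By \eqref{eq:lip}, $\av{\epsilon_j'}\le64\xi$ and $\av{\sum_iv_{ij}}\le2$.

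We have $|\partial_i\tilde f_j(x)|\le\E_z|(\partial_if_j)(x\wedge z)|$. Two copies of $x$ that are conditionally independent given $x\wedge z$ have coordinate correlation $(1-\xi)/(1+\xi)$. Cauchy--Schwarz and \eqref{eq:bonami} therefore give
\[
\tfrac12\mu(\set A_{ij})\le\sqrt{v_{ij}}\,\Big(\E\big[\Pr(x\in\set A_{ij}\,|\,x\wedge z)^2\big]\Big)^{1/2}\le\sqrt{v_{ij}}\,\mu(\set A_{ij})^{(1+\xi)/2}.
\]
Thus $\mu(\set A_{ij})^{1-\xi}\le4v_{ij}$.

Call $i$ a \emph{witness at $y$} if
\[
y_i=1,\qquad|f_j(y)|\le\tfrac18,\qquad|f_j(y^{i\to0})|\ge\tfrac78,\qquad y\in\set A_{ij}.
\]
Let $\set W_j$ be the set of $y$ that have a witness. Let $\set W_j^-$ be the set of $y$ that have a witness $i$ with $f_j(y^{i\to0})<0$.

Fix $y$. Because of the absolute values, the witness conditions involve only $q_j$ and the $\pi_j(x)$ with $x\le y$. They are therefore $\set F_j^y$-measurable, and so is the sign of $\pi_j(y^{i\to0})$ for the least witness $i$. If a witness exists, then $q_j=1$ and $|\pi_j(y)|\le1/8$. Given $\set F_j^y$, the variable $\beta_j$ then has the sign opposite to $\pi_j(y^{i\to0})$ with probability at least $7/16$. Averaging over $y$,
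\[
\E\mu(\set W_j)\le3\,\E\mu(\set W_j^-).
\]
For a witness with $f_j(y^{i\to0})<0$, the point $y^{i\to0}$ is bad. So for every $\omega$,
\[
\mu(\set W_j^-)\le\textstyle\sum_i\min\{\epsilon_j,\mu(\set A_{ij})\}\le4\epsilon_j^{\xi}\sum_iv_{ij}.
\]
For any $M>0$, splitting according to whether $\sum_iv_{ij}>M$ gives $\av{\mu(\set W_j^-)}\le2/M+4M\av{\epsilon_j}^\xi$. Hence $\av{\mu(\set W_j)}\to0$.

Now suppose that $g_j$ decreases along an edge. Then an endpoint is bad, or an endpoint has $|\tilde f_j-f_j|>1/8$, or the upper endpoint lies in $\set W_j$. So $\psi_j\le2(\epsilon_j+\epsilon_j'+\mu(\set W_j))$, and $\limsup\av{\psi_j}\le128\xi$. Letting $\xi\to0$ proves the claim.

\subsubsection{Disjointness}
Fix $\tau>0$. Choose $\sigma\in(0,\tau]$ and then $\theta\in(0,\sigma]$ such that
\begin{equation}\label{eq:choice}
2\sqrt{w(\sigma)}+(4+\ell/\sigma)\theta<\tau^2/4.
\end{equation}
Given $\omega$, call $j$ \emph{good} if $q_j=1$, $\sum_i\|\partial_ig_j\|_2^2\le\ell$, and $\epsilon_j,d_j,\psi_j\le\theta$. By Markov's inequality, the expected number of good indices is at least $n(\eta-18/\ell)-o(n)$.

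We claim that the sets $\set J_j(\tau)$ of good indices are disjoint. Suppose that good indices $j\ne j'$ share a coordinate $i_0$. Since $\hat F_j$ and $\hat F_{j'}$ are independent given $\omega$,
\[
\operatorname{Cov}_\mu(g_j,g_{j'})\le2(d_j+d_{j'})\le4\theta.
\]
For a lower bound, order the coordinates with $i_0$ first. Let $u_i$ and $u_i'$ be the conditional means of $\partial_ig_j$ and $\partial_ig_{j'}$ given the coordinates before $i$. Orthogonality of martingale differences gives
\[
\operatorname{Cov}_\mu(g_j,g_{j'})=\tfrac14\textstyle\sum_i\E_\mu[u_iu_i'].
\]
For $a,b\in[-1,1]$ we have $ab\ge|a||b|-2a^--2b^-$. By Jensen's inequality, $\E_\mu[u_iu_i']\ge-4\theta$ for every $i$. Now apply the same inequality to $\partial_{i_0}g_j$ and $\partial_{i_0}g_{j'}$ at two independent points. Both have mean absolute value at least $\tau$, so $u_{i_0}u_{i_0}'\ge\tau^2-4\theta$. The coordinates in $\set J_j(\sigma)\cap\set J_{j'}(\sigma)$, which number at most $\ell/\sigma$, thus contribute at least $\tau^2/4-\theta\ell/\sigma$.

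For the other coordinates, note that $\frac14\E_\mu u_i^2$ is the Fourier weight of $g_j$ on the sets whose last element is $i$. By \eqref{eq:junta}, these weights sum to at most $w(\sigma)$ over $i\notin\set J_j(\sigma)$. The same holds for $j'$. By Cauchy--Schwarz, the other coordinates contribute at least $-2\sqrt{w(\sigma)}$. The two bounds on the covariance contradict \eqref{eq:choice}, which proves the claim.

\subsubsection{Counting}
Suppose that $|\set J_j(\tau)|\ge k+1$ for every $\omega$ and every good $j$. By disjointness, $k+1$ times the number of good indices is then at most $n-\sum_iq_i$. Taking expectations contradicts \eqref{eq:ell} for large $n$. So for some $\omega$, some good $j$ has $|\set J_j(\tau)|\le k$.

Let $\bar g$ be the conditional mean of $g_j$ given the coordinates in $\set J_j(\tau)$. By \eqref{eq:junta},
\[
\E\big[|\bar g(\hat E^n)-\hat F_j|\,\big|\,\omega\big]\le\sqrt{w(\tau)}+\tau.
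\]
Rounding $\bar g$ to $\{0,1\}$ at most doubles this error. The rounded function depends on at most $k$ fair bits, so its mean lies in $2^{-k}\mathbb Z$. Hence $t$ is within $2(\sqrt{w(\tau)}+\tau)$ of $2^{-k}\mathbb Z$. Letting $\tau\to0$ proves the lemma.

\section{Proof of Theorem~\ref{th:none}}\label{sec:none}
We use two facts about the real exponential field.
\begin{itemize}
\item Every definable subset of $\mathbb R$ is a finite union of points and intervals \cite{Wil}.
\item Every definable function $f:(1,\infty)\to\mathbb R$ satisfies $f(x)\le\exp_m(x)$ for some $m$ and all large $x$, where $\exp_m$ is the $m$-fold iterate of $\exp$ \cite[Prop.~9.10 and the correction]{DM}.
\end{itemize}

(i) Suppose that $\set R$ is such a formula. The entries of $\W_t$ and the rates \eqref{eq:segment} are definable functions of $(t,\eta)$. So the set
\[
\{t\in[2/5,1/2):\ (r_1(\eta),r_2(\eta))\in\set R(\W_t)\text{ for some }\eta\in(0,1]\}
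\]
is definable. By Theorem~\ref{th:digits}, it contains every dyadic rational in $[2/5,1/2)$ and no other rational. It is thus infinite and contains no open interval, which contradicts the first fact.

(ii) Let $k_1=6$ and $k_{r+1}=\lceil\exp_r(k_r+1)\rceil$, and put
\[
t^*=\frac7{16}+\sum_{r\ge1}2^{-k_r}.
\]
This number lies in $[2/5,1/2)$ and is not a dyadic rational. By Theorem~\ref{th:digits}, $\delta_{t^*}(\eta)>0$ for all $\eta\in(0,1]$. If $\set C(\W_{t^*})$ were definable, then $f(x)=1/\delta_{t^*}(1/x)$ would be a definable function on $(1,\infty)$.

At $x=k_r+1$ we have $k=k_r$ and $t^*-t^*_k\le2^{1-k_{r+1}}$. Since $x\ge7$, \eqref{eq:gap} gives
\[
f(x)\ge4^{k_{r+1}-1}>k_{r+1}\ge\exp_r(x).
\]
This holds for every $r$, which contradicts the second fact.

\section{Conclusion}
The degraded relay channel and the degraded broadcast channel have single-letter capacity formulas, but their Type-I combination has no general formula with bounded auxiliary alphabets. Theorem~\ref{th:digits} locates the cause: the achievability of a boundary point can depend on the number of binary digits of a channel parameter. Theorem~\ref{th:none} turns this into the non-existence of a finite formula, even for one fixed channel. Theorem~\ref{th:bounds} tightens both bounds of \cite{WWM}, and Theorem~\ref{th:class} shows that the new bounds meet when a deterministic variable separates the two receivers. We have not determined whether the general Type-I region is computable, or whether it has a useful description with unbounded auxiliary alphabets.

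\end{document}
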